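\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\def\convinlaw{\stackrel{{\cal L}}{\Longrightarrow}}
\def\convinp{\stackrel{P}{\longrightarrow}}
\def\EE{\mathbb E}
\def\one{{\bf 1}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}[section]

\title{Skip-sampling: consistency from a single pair of subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling estimators are usually shown to be consistent in two stages: one analyzes an `oracle' version centered at the true parameter, and then compares the estimator with the oracle. McElroy and Politis (2022) took this route for skip-sampling, their method of subsampling the Discrete Fourier Transform (DFT). We give a one-stage proof of their consistency theorem. The mean squared error is bounded through the worst pair of skip-samples, whose contribution vanishes by Slutsky's lemma. We also settle how the hypothesis of the theorem must be read: its test functions may be held fixed as the sample grows, but its indices may not.
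\end{abstract}

\section{Introduction}

Subsampling approximates the distribution of a statistic by recomputing the statistic on small portions of the data; Politis et al.\ (1999) give a book-length account. For a time series, these portions are traditionally blocks of consecutive observations. McElroy and Politis (2022) formed them in the frequency domain instead, by splitting the DFT into interlaced subvectors, and named the method {\it skip-sampling}. Their main result, Theorem 1, says that the empirical distribution of the recomputed statistics, suitably centered and scaled, is consistent.\footnote{Our numbering and comments refer to the 2022 preprint. We have not compared it with the journal version, McElroy and Politis (2024).}

Their proof follows the customary plan. It introduces an oracle distribution centered at the unknown parameter, borrows an argument from Theorem 2.2.1 of Politis et al.\ (1999) to compare the estimator with the oracle, and treats the mean and the variance of the oracle by two appeals to Ces\`aro summation.

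A different line of work goes back to Hoeffding (1952), who obtained the limit of a permutation distribution from the joint limit of two randomly drawn replicates. Chung and Romano (2013, Theorems 5.1 and 5.2) showed that Hoeffding's condition is also necessary, and gave a Slutsky theorem for randomization distributions under it. Versions of the condition for general random measures and resampling schemes appear in D\"umbgen and Del Conte-Zerial (2013, Lemma 4.1) and B\"ucher and Kojadinovic (2019, Lemma 2.3).

We take from this literature the idea of looking at two replicates and removing a negligible shift at that level, but we use none of its theorems. Two choices shorten the argument. First, we select the worst pair instead of a random one, so there is no auxiliary randomization and no limit to be averaged over the indices. Second, we describe the pair by its maximum, so only convergence in law on the real line is needed. The resulting proof consists of one inequality and one limit.

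Section \ref{se:setup} fixes the notation, and Section \ref{se:main} contains the whole proof. Section \ref{se:reading}, on which that proof does not depend, shows that our formulation of the hypothesis gives up none of the strength of the original theorem.

\section{Problem setup}
\label{se:setup}

The data $X_1,\ldots,X_T$ come from a strictly stationary series with absolutely summable autocovariances $\gamma_h$ and spectral density $f(\lambda)=\sum_h\gamma_he^{-ih\lambda}$. Write
\[
W(\lambda)=T^{-1/2}\sum_{t=1}^TX_te^{-it\lambda}
\quad\mbox{and}\quad \lambda_\ell=2\pi\ell/T .
\]
With $[\cdot]$ denoting integer part, the DFT vector $\widetilde{\bf X}$ has entries $\widetilde X_m=W(\lambda_{[T/2]-T+m})$ for $1\le m\le T$. A real parameter $\theta$, determined by $f$, is estimated by $\widehat\theta_T={\cal H}_T(\widetilde{\bf X})$, where each ${\cal H}_n:{\mathbb C}^n\to{\mathbb R}$ is measurable.

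As in McElroy and Politis (2022), take $T=bq$ with integers $b$ and $q$, any leftover observations being discarded. For $1\le j\le q$, the $j$th skip-sample and its statistic are
\[
\widetilde{\bf X}^{(j)}=\big(\widetilde X_{(m-1)q+j}\big)_{m=1}^b
\quad\mbox{and}\quad
\widehat\theta_b^{(j)}={\cal H}_b\big(\widetilde{\bf X}^{(j)}\big).
\]
Limits are taken as $T\to\infty$, under the condition
\begin{equation}
\label{eq:bT}
b\to\infty\quad\mbox{and}\quad b/T\to0 .
\end{equation}
In particular, $q\to\infty$.

\section{Skip-sampling: the consistency theorem and its proof}
\label{se:main}

The first assumption concerns the full-sample statistic.

\medskip
\noindent{\bf Assumption (A)}: The distribution function $J_T$ of $a_T(\widehat\theta_T-\theta)$ converges weakly to a nondegenerate distribution function $J$. Here $a_T=T^\delta\Lambda(T)$, with $\delta>0$ and $\Lambda$ slowly varying.
\medskip

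Suppressing the dependence on $T$, put
\[
Z_j=a_b(\widehat\theta_b^{(j)}-\theta)
\quad\mbox{and}\quad
D=a_b(\widehat\theta_T-\theta).
\]
The skip-sampling estimator of $J$ is then
\[
L_{b,T}(x)=\frac1q\sum_{j=1}^q\one\{a_b(\widehat\theta_b^{(j)}-\widehat\theta_T)\le x\}
=\frac1q\sum_{j=1}^q\one\{Z_j-D\le x\}.
\]
Potter's bound (Bingham et al., 1987, Theorem 1.5.6) says that, for each $\eta>0$, we have $\Lambda(s)/\Lambda(t)\le2(t/s)^\eta$ whenever $t\ge s$ and $s$ is large enough. Under (\ref{eq:bT}) and Assumption (A), it gives $a_b/a_T\le2(b/T)^{\delta/2}\to0$, and hence
\begin{equation}
\label{eq:D}
D=(a_b/a_T)\,a_T(\widehat\theta_T-\theta)\convinp0 .
\end{equation}

The second assumption concerns pairs of skip-samples.

\medskip
\noindent{\bf Assumption (A$^*$)}: For any indices $j\ne k$ in $\{1,\ldots,q\}$, which may vary with $T$, and any continuity point $y$ of $J$,
\[
\mbox{(a)}\ \ P(Z_j\le y)-J_b(y)\to0,
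\qquad
\mbox{(b)}\ \ \Cov\big(\one\{Z_j\le y\},\one\{Z_k\le y\}\big)\to0 .
\]

\noindent
McElroy and Politis (2022) impose (b) for all bounded functions of $\widehat\theta_b^{(j)}$ and $\widehat\theta_b^{(k)}$. We keep only the instance used in their proof; see Section \ref{se:reading}.

\begin{Theorem}[McElroy and Politis, 2022]
\label{thm:main}
Under (\ref{eq:bT}) and Assumptions (A) and (A$^*$), we have $L_{b,T}(x)\to J(x)$ in mean square, and therefore in probability, at every continuity point $x$ of $J$.
\end{Theorem}

\paragraph{Proof of Theorem \ref{thm:main}.}
Let $p=J(x)$ and $\xi_r=\one\{Z_r-D\le x\}-p$. For each $T$, choose a pair $j\ne k$ that maximizes $|\EE\,\xi_j\xi_k|$. Since $|\xi_r|\le1$,
\begin{equation}
\label{eq:worst}
\EE\big(L_{b,T}(x)-p\big)^2=\frac1{q^2}\sum_{r,s=1}^q\EE\,\xi_r\xi_s
\le\frac1q+|\EE\,\xi_j\xi_k| .
\end{equation}
By (A) and (A$^*$)(a), both $Z_j$ and $Z_k$ have limiting distribution function $J$. Since (A$^*$)(b) says that $P(\max(Z_j,Z_k)\le y)-P(Z_j\le y)P(Z_k\le y)\to0$, their maximum has limiting distribution function $J(\cdot)^2$. By (\ref{eq:D}) and Slutsky's lemma, subtracting $D$ changes none of these three limits. Therefore
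\begin{align*}
\EE\,\xi_j\xi_k
&=P\big(\max(Z_j,Z_k)-D\le x\big)-p\,P(Z_j-D\le x)-p\,P(Z_k-D\le x)+p^2\\
&\to p^2-p^2-p^2+p^2=0,
\end{align*}
and the bound (\ref{eq:worst}) tends to zero. $\quad\Box$

\begin{Remark}\rm
Slutsky's lemma is used only in its scalar form: if $V\convinlaw G$ and $D\convinp0$, then $V-D\convinlaw G$, whatever the dependence between $V$ and $D$. This is immediate from the inequalities, valid for all $\eta>0$,
\[
P(V\le x-\eta)-P(|D|>\eta)\le P(V-D\le x)\le P(V\le x+\eta)+P(|D|>\eta).
\]
The only other outside fact is $a_b/a_T\to0$, which the original proof also needs when it compares $L_{b,T}$ with the oracle.
\end{Remark}

\begin{Remark}\rm
Both proofs rest on a second moment, and the saving comes from the order of the steps. The original proof removes $D$ before taking expectations. It must then compare two random distribution functions, and prove a separate limit theorem for the second one. Here $D$ is removed after taking expectations, when only three numerical sequences remain. The oracle, the imported comparison argument, the separate calculations of mean and variance, and both Ces\`aro steps are no longer needed.
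\end{Remark}

\section{The scope of Assumption (A$^*$)}
\label{se:reading}

In McElroy and Politis (2022), part (b) of Assumption (A$^*$) takes the form
\begin{equation}
\label{eq:original}
\Cov\big(g_1(\widehat\theta_b^{(j)}),\,g_2(\widehat\theta_b^{(k)})\big)\to0
\quad\mbox{for $j\ne k$ and bounded $g_1,g_2$.}
\end{equation}
Their statement does not say whether the functions or the indices may depend on $T$. Their proof uses both freedoms: it takes for $g_1$ and $g_2$ an indicator involving $a_b$, and it averages over a growing set of indices. Under that reading, their assumption contains ours as a special case. We now show that the theorem remains true without the first freedom, and is false without the second.

\subsection{Fixed test functions}

The next result is in the spirit of the Nikod\'ym convergence theorem. Its proof uses the familiar device of isolating one coefficient of a bilinear form by averaging over signs.

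\begin{Proposition}
\label{prop:functions}
Assume (\ref{eq:bT}), (A) and (A$^*$)(a), and let $j\ne k$ be indices that may vary with $T$. If (\ref{eq:original}) holds for all bounded Borel functions $g_1,g_2$ that do not depend on $T$, then (A$^*$)(b) holds for these indices.
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:functions}.}
For $y=0$, take $g_1=g_2=\one_{(-\infty,\theta]}$. Otherwise fix $M>|y|$, and put $B=(y,M]$ if $y>0$ and $B=[-M,y]$ if $y<0$. The sequences $Z_j$ and $Z_k$ are tight, and complementing both events does not change the covariance of their indicators. So it suffices to show, for each $M$, that
\[
c_T=\Cov\big(\one\{Z_j\in B\},\one\{Z_k\in B\}\big)\to0 .
\]
Let $A_T=\theta+B/a_b$. The set $B$ is bounded and bounded away from zero, and $a_b\to\infty$. Thus every infinite set of sample sizes has an infinite subset $S$ along which the $A_T$ are pairwise disjoint. For $\sigma,\tau\in\{-1,1\}^S$, let $C_T(\sigma,\tau)$ be the covariance in (\ref{eq:original}) for the fixed functions
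\[
g_1=\sum_{n\in S}\sigma_n\one_{A_n}
\quad\mbox{and}\quad
g_2=\sum_{n\in S}\tau_n\one_{A_n}.
\]
Then $|C_T|\le1$, and $C_T(\sigma,\tau)\to0$ for every choice of signs. By disjointness, $C_T$ is an absolutely convergent series in the products $\sigma_m\tau_n$. For $T\in S$, the coefficient of $\sigma_T\tau_T$ is $c_T$, so $c_T$ is the mean of $\sigma_T\tau_TC_T(\sigma,\tau)$ under independent fair signs. Dominated convergence gives $c_T\to0$ along $S$. Every subsequence therefore has a further subsequence tending to zero, and $c_T\to0$. $\quad\Box$

\subsection{Fixed indices}

Limits for each fixed $j$ need not say anything about indices of order $q$, and these determine $L_{b,T}$. The following example shows that the difference matters even for a Gaussian moving average.

\begin{Proposition}
\label{prop:indices}
There are a series and a periodogram-based statistic that satisfy (A) and have the following properties. For every sequence $b$ obeying (\ref{eq:bT}), both (A$^*$)(a) and (\ref{eq:original}) hold for all fixed $j\ne k$. Nevertheless, the conclusion of Theorem \ref{thm:main} fails along $T=b^4$.
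\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:indices}.}
Let $X_t=\varepsilon_t-\varepsilon_{t-1}-\varepsilon_{t-2}+\varepsilon_{t-3}$, with $\varepsilon_t$ independent and standard normal. Then
\[
f(\lambda)=64\cos^2(\lambda/2)\sin^4(\lambda/2),
\]
which vanishes to order two at $\pm\pi$ and to order four at $0$, and equals $8$ at $\pm\pi/2$. Take $\theta=f(\pi)=0$, $a_n=n$ and, for $n\ge4$,
\[
{\cal H}_n(z)=n^{-1}|z_{[n/4]}|^2+\one\big\{|z_1|^2>n\,|z_{[n/2]-1}|^2\big\}.
\]

Uniformly over Fourier frequencies $\lambda$ and $\omega$,
\begin{equation}
\label{eq:dftcov}
\EE\,W(\lambda)\overline{W(\omega)}
=\frac1T\sum_{|h|\le3}\gamma_he^{-ih\lambda}\sum_{t:\,1\le t,\,t+h\le T}e^{-it(\lambda-\omega)}
=f(\lambda)\,\one\{\lambda-\omega\in2\pi{\mathbb Z}\}+O(T^{-1}),
\end{equation}
because the inner sum, in which both $t$ and $t+h$ lie in $\{1,\ldots,T\}$, omits only $|h|$ of the $T$ possible terms. Also $\EE|W(\lambda)|^2\ge T^{-1}$, since $\varepsilon_T$ enters $W(\lambda)$ through $X_T$ alone. Finally, $|W(\lambda)|^2/\EE|W(\lambda)|^2$ and its reciprocal are $O_P(1)$, uniformly in $\lambda$. The first bound is Markov's inequality. The second holds because the real and imaginary parts are centered normal variables, one of which carries at least half of the variance.

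Let $u_j$, $v_j$ and $w_j$ be the entries of $\widetilde{\bf X}^{(j)}$ in positions $1$, $[b/4]$ and $[b/2]-1$. Uniformly in $j$, their respective frequencies are
\[
-\pi+2\pi j/T+O(T^{-1}),\qquad -\pi/2+O(b^{-1}),\qquad O(b^{-1}),
\]
and we have $Z_j=|v_j|^2+b\,\one\{|u_j|^2>b|w_j|^2\}$.

First let $j$ be fixed. Then $\EE|u_j|^2=O(T^{-1})$ while $\EE|w_j|^2\ge T^{-1}$. Hence $|u_j|^2/|w_j|^2=O_P(1)$, and $P(Z_j=|v_j|^2)\to1$. For $k\ne j$, apply (\ref{eq:dftcov}) at the frequencies of $v_j$ and $v_k$ and at their negatives. It shows that the real and imaginary parts of $v_j$ and $v_k$ form a centered Gaussian vector whose covariance matrix tends to four times the identity. The densities converge, so $(Z_j,Z_k)$ converges in total variation, for fixed $j\ne k$, to a pair of independent exponential variables with mean $8$. The marginal calculation also applies with $b=T$ and $q=j=1$, and gives (A) with $J(x)=1-e^{-x/8}$ for $x\ge0$. Thus (A$^*$)(a) and (\ref{eq:original}) hold for fixed indices.

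Now let $T=b^4$ and $q/2\le j\le q$. By (\ref{eq:dftcov}), $\EE|u_j|^2$ is of exact order $b^{-2}$ while $\EE|w_j|^2=O(b^{-4})$, uniformly in these $j$. Hence $P(Z_j\ge b)\to1$ uniformly over at least half of the indices. With (\ref{eq:D}), this gives $\limsup\EE L_{b,T}(x)\le1/2$ for every $x$. Being bounded, $L_{b,T}(x)$ cannot converge in probability to $J(x)$ when $J(x)>1/2$. $\quad\Box$

\begin{thebibliography}{99}

\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987).
{\it Regular Variation}, Cambridge University Press, Cambridge.

\bibitem{BK} B\"ucher, A. and Kojadinovic, I. (2019).
A note on conditional versus joint unconditional weak convergence in bootstrap consistency results,
{\it Journal of Theoretical Probability} {\bf 32}, 1145--1165.

\bibitem{CR} Chung, E. and Romano, J.P. (2013).
Exact and asymptotically robust permutation tests,
{\it Ann. Statist.} {\bf 41}(2), 484--507.

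\bibitem{DD} D\"umbgen, L. and Del Conte-Zerial, P. (2013).
On low-dimensional projections of high-dimensional distributions.
In {\it From Probability to Statistics and Back: High-Dimensional Models and Processes}, IMS Collections {\bf 9}, 91--104.

\bibitem{H} Hoeffding, W. (1952).
The large-sample power of tests based on permutations of observations,
{\it Ann. Math. Statist.} {\bf 23}, 169--192.

\bibitem{MP22} McElroy, T.S. and Politis, D.N. (2022).
Skip-sampling: subsampling in the frequency domain, arXiv:2212.08160.

\bibitem{MP24} McElroy, T.S. and Politis, D.N. (2024).
Skip sampling: subsampling in the frequency domain,
{\it Biometrika} {\bf 111}, 1241--1256.

\bibitem{PRW} Politis, D.N., Romano, J.P. and Wolf, M. (1999).
{\it Subsampling}, Springer, New York.

\end{thebibliography}
\end{document}
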